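# Optimal Adaptive Recovery of Dictionary-sparse Signals from Binary Measurements for Every Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-bit compressed sensing, each linear measurement is replaced by its comparison with a threshold. We study signals in $\mathbb R^n$ that are effectively $s$-sparse in a tight frame, measured by $m$ Gaussian vectors, with thresholds chosen in $T$ adaptive stages. Without adaptivity, the optimal error is known to be $(s/m)^{1/3}$ up to logarithms. We prove that, for $4\le s\le m\le n$ and every $T$, the optimal error for the worst frame is

$$\min\Big\{1,\ \frac sm\Big(\log\frac{en}{m}+3^{-T}\log\frac ms\Big)\Big\}^{(1-3^{-T})/2}$$

up to absolute constants. One convex program per stage attains it, and no threshold rule or decoder does better. Hence a doubly logarithmic number of stages is necessary and sufficient to match unquantized measurements. We also determine the number of measurements needed for each individual frame. This holds up to logarithms for every $T$, and up to constants once $T$ is logarithmic in the inverse error. The proofs combine hyperplane tessellations with an adversary that keeps a whole segment of signals consistent with the observed bits.

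## I. Introduction

The number of samples needed to describe a signal depends on what is known about its structure. In compressed sensing (CS), that structure is sparsity, and the signal is reconstructed from $Af$, where $A\in\mathbb R^{m\times n}$. A digital device must also quantize these numbers. One-bit CS [2] keeps only signs. With thresholds $\varphi_i$, the data are

$$y_i=\operatorname{sign}(\langle a_i,f\rangle-\varphi_i),\qquad i=1,\dots,m,\tag{1}$$

where $a_i$ are the rows of $A$. Throughout, $A$ has independent standard normal entries.

Many signals become sparse only after a redundant transform, and then only approximately. As in [3], let $D\in\mathbb R^{n\times N}$ be a tight frame, meaning $DD^{\mathsf T}=\mathrm{Id}$. The effectively $s$-analysis-sparse signals of norm at most $r$ form the set

$$\Sigma=\{f:\ \|f\|_2\le r,\ \|D^{\mathsf T}f\|_1\le\sqrt s\,\|D^{\mathsf T}f\|_2\}.$$

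Beheshti, Daei and Haddadi [1] proposed to acquire such signals in $T$ stages, centering the thresholds of each stage at the previous estimate. We determine how much accuracy $T$ stages can provide in this model.

### A. Contributions

1. **The optimal error for every number of stages.** The error exponent is $(1-3^{-T})/2$, which takes the values $1/3,\ 4/9,\ 13/27,\dots$ and tends to $1/2$. Our upper and lower bounds agree up to constants independent of $T$, and they do not involve the dictionary size $N$ (Theorem 1).

2. **Optimality for each dictionary.** We express the required number of measurements through local Gaussian widths of the signal class. This covers the oversampled range $m>n$ as well (Theorem 2).

3. **Exponential decay where it is possible.** The bound $O(r2^{-T})$ stated in [1] cannot hold on all of $\Sigma$ with blocks of size $O(s\log(eN/s))$. We prove that it holds down to the sparse approximation error of the signal (Theorem 3).

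### B. Prior Works and Key Differences

Plan and Vershynin [5] recovered effectively sparse vectors from non-adaptive signs with error $(s/m)^{1/5}$, up to logarithms. Baraniuk et al. [3] extended one-bit recovery to tight frames. For orthonormal bases, efficient algorithms now reach $(s/m)^{1/3}$ up to logarithms [6], [7]. Chen, Mazumdar and Yuan [8] recently proved a nearly matching lower bound for zero thresholds and for independent random dithers. These results concern one stage. Two stages already give a strictly better exponent, and our lower bounds allow thresholds that depend arbitrarily on $A$ and on earlier bits.

Recentering the thresholds and shrinking the dithers is the method of [4], which gives exponential decay for exactly sparse vectors. It was carried over to dictionaries in [1], and we use it too. We differ in how the scales and block sizes are chosen, and in retaining the constraints of all earlier stages. Chen and Maleki [9] obtain error bounds in terms of sparse approximation, with non-adaptive signs and a term decaying like $s/m$ up to logarithms. Sigma-Delta quantizers also handle compressible signals [10]. They update a real-valued memory of the unquantized samples after every measurement, whereas our thresholds see only bits.

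Several tools have earlier sources. Lemma 2 adapts the net and local-width arguments of [11], [12]. Lemma 4 is a quotient property of the type used in [14], and a related inclusion was used for tessellation lower bounds in [13]. Treating separately the rows that lie close to their thresholds appears in [8], [13]. The main new ingredient is the multi-stage adversary of Lemma 5.

*Notation.* The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and set $\operatorname{sign}(0)=1$. The Gaussian width of $S$ is $w(S)=\mathbb E\sup_{z\in S}\langle g,z\rangle$, with $g$ standard normal. The least size of an $\eta$-net contained in $S$ is $\mathcal N(S,\eta)$.

## II. Main Result

A *$T$-stage scheme* knows $A$ and $D$. In each stage it selects some unused rows and their thresholds, as arbitrary functions of the bits from earlier stages, and observes (1). It finally outputs an arbitrary function $\hat f$ of the bits. Put

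$$E_T(A)=\inf_{\text{schemes}}\ \sup_{f\in\Sigma}\ \|\hat f-f\|/r .$$

A lower bound on $E_T(A)$ also applies to every realization of a randomized scheme.

**Theorem 1 (Main theorem).** *Let $4\le s\le m\le n$ and $T\ge1$. Define*

$$\alpha_T=\frac{1-3^{-T}}2,\qquad L=\log\frac{en}m+3^{-T}\log\frac ms,\qquad \delta=\min\Big\{1,\frac{sL}m\Big\}.$$

*(a) For every tight frame $D$, Algorithm 1 below can be run with at most $T$ stages and $m$ rows so that, with probability at least $1-(e+n/s)^{-s}$,*

$$\|\hat f-f\|\le Cr\,\delta^{\alpha_T}\qquad\text{for all }f\in\Sigma .$$

*(b) If $D$ is an orthonormal basis, then $E_T(A)\ge c\,\delta^{\alpha_T}$ with probability at least $0.9$.*

*(c) The exponent is optimal even for a single signal. There are $c_T,C_T>0$, depending only on $T$, with the following property. If $D$ is an orthonormal basis and $n\ge C_Tm$, then for every randomized $T$-stage scheme there is a fixed $f\in\Sigma$ such that*

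$$\mathbb P\big\{\|\hat f-f\|\ge c_T\,r\,(\log m)^{-T/2}(s/m)^{\alpha_T}\big\}\ge 1/2 .$$

*Proof.* See Appendix D.

Let $\delta_*=s\log(en/m)/m$, and suppose $\delta_*\le e^{-3}$. For an orthonormal basis, the optimal worst-case error from $m$ unquantized linear measurements, with $m<n$, has order $r\sqrt{\delta_*}$ [15]. The ratio $\delta^{\alpha_T}/\sqrt{\delta_*}$ is bounded exactly when $3^{-T}\log(1/\delta_*)$ is bounded. Therefore

$$T=\log_3\log(1/\delta_*)+O(1)$$

stages are necessary and sufficient for $m$ bits to match $m$ real numbers, up to a constant factor in the error.

To treat an individual dictionary, define

$$K=\{z:\|z\|\le1,\ \|D^{\mathsf T}z\|_1\le\sqrt s\},\qquad K_u=K\cap u\mathbb B,$$

$$\omega(u)=w(K_u),\qquad d(u)=\omega(u)^2/u^2 .$$

Thus $\Sigma\subset rK$, and $d(u)$ is the effective dimension at scale $u$. Let $M_T(\epsilon)$ be the least $m$ for which $\mathbb P\{E_T(A)\le\epsilon\}\ge1/2$. Finally, put

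$$\Psi_T(\epsilon)=\inf_{1=\epsilon_0\ge\dots\ge\epsilon_T=\epsilon}\ \max_{1\le t\le T}\ \frac{\epsilon_{t-1}}{\epsilon_t}\,d(\epsilon_t).$$

**Theorem 2 (Every dictionary).** *Let $D$ be a tight frame for which some nonzero signal is effectively $(s/4)$-analysis-sparse. Let $0<\epsilon\le1/128$.*

*(a) For every $T\ge1$,*

$$\frac{c\,\Psi_T(\epsilon)}{\log^3(1/\epsilon)}\le M_T(\epsilon)\le C\,\Psi_T(\epsilon)\log(1/\epsilon).$$

*(b) For every $T\ge\log_2(1/\epsilon)$,*

$$M_T(\epsilon)\asymp\int_\epsilon^1 d(u)\,\frac{du}u .$$

*Proof.* See Appendix E.

Some hypothesis on $D$ is needed, since $\Sigma$ can equal $\{0\}$. We do not close the logarithmic gap in part (a).

Next, let $\sigma_k(f)$ be the $\ell_1$ norm of $D^{\mathsf T}f$ outside its $k$ largest entries in magnitude.

**Theorem 3 (Exponential decay).** *Let $D$ be a tight frame, $1\le k\le N$ an integer, and $q\ge Ck\log(1+n/k)$. Run Algorithm 1 with $\epsilon_t=2^{-t}$ and $q_t=q$. With probability at least $1-Te^{-cq}$, every $f$ with $\|f\|\le r$ satisfies*

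$$\|\hat f-f\|\le\max\{r2^{-T},\ 4\sigma_k(f)/\sqrt k\}.$$

*Proof.* See Appendix F.

For exactly analysis-sparse signals, this is the decay anticipated in [3, Section 1.5]. The second term cannot be dropped on $\Sigma$. For $D=\mathrm{Id}$ and $4\le s\le n$, the set $\Sigma$ contains a ball of radius $r\sqrt{s/n}/8$, by (4) below. A scheme using $qT$ bits has at most $2^{qT}$ outputs. It therefore recovers a uniform point of this ball within $r2^{1-T}$ with probability at most

$$2^{qT}\big(2^{4-T}\sqrt{n/s}\big)^n .$$

This tends to zero as $T\to\infty$ whenever $q<n$. So the main theorem of [1] needs a correction. Its proof treats a difference of effectively sparse signals as effectively sparse, which can fail when the two signals are close.

We now describe the method in three parts.

1. **Threshold selection.** Stage $t$ centers its thresholds at the current estimate. The dither has the size of the current error bound, $r\epsilon_{t-1}$.

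2. **Adaptive sampling.** Reducing the relative error from $\epsilon_{t-1}$ to $\epsilon_t$ takes about $(\epsilon_{t-1}/\epsilon_t)\,d(\epsilon_t)$ rows. Up to logarithms, $d(u)$ is at most $s/u^2$. This leads to the recursion $\epsilon_t^3\approx\delta\epsilon_{t-1}$ and to the exponent $\alpha_T$.

3. **Adaptive recovery.** Each estimate solves one second-order cone program. A decoder that shares $A$, the dithers and a tie-breaking rule can recompute all estimates and thresholds from the bits.

> **Algorithm 1: Adaptive sampling and recovery**
>
> **Input:** $D$, $r$, scales $1=\epsilon_0>\dots>\epsilon_T$, and disjoint blocks $A^{(t)}$ of $q_t$ rows.
>
> Set $f_0=0$. For $t=1,\dots,T$:
>
> 1. Draw a standard normal $\tau^{(t)}\in\mathbb R^{q_t}$ and set $\varphi^{(t)}=A^{(t)}f_{t-1}+r\epsilon_{t-1}\tau^{(t)}$.
> 2. Observe $y^{(t)}=\operatorname{sign}(A^{(t)}f-\varphi^{(t)})$.
> 3. Let $f_t$ minimize $\|D^{\mathsf T}z\|_1$ subject to $\|z\|\le r$ and $y_i(\langle a_i,z\rangle-\varphi_i)\ge0$ for all rows used so far.
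>
> **Output:** $\hat f=f_T$.

## Appendix

By scaling, we take $r=1$. For a sequence of scales, write $\rho_t=\epsilon_{t-1}/\epsilon_t$.

### A. Preliminaries

We use the following standard facts [16], [17].

- A $u$-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2u^2)}$.
- An $\eta$-separated subset of $S$ has log-cardinality at most $Cw(S)^2/\eta^2$ (Sudakov).
- A finite $Q\subset u\mathbb B$ has $w(Q)\le u\sqrt{2\log|Q|}$. Orthogonal projections do not increase width.
- For compact $S\subset u\mathbb B$ and a nonempty symmetric compact set $V$ of unit vectors in $\mathbb R^m$,

$$\mathbb E\max_{z\in S}\|Az\|\le w(S)+u\sqrt m,\qquad \mathbb E\min_{v\in V}\max_{z\in S}\langle v,Az\rangle\ge w(S)-u\,w(V).\tag{2}$$

The bounds (2) are the Sudakov–Fernique and Gordon comparisons with the process $\langle g,z\rangle+u\langle g',v\rangle$. They apply because $\|zv^{\mathsf T}-z'v'^{\mathsf T}\|_F^2\le\|z-z'\|^2+u^2\|v-v'\|^2$, with equality when $v=v'$.

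For $\lambda\ge1$ we have $K_u\subset K_{\lambda u}\subset\lambda K_u$. Hence

$$\omega(u)\le\omega(\lambda u)\le\lambda\omega(u),\qquad d(\lambda u)\le d(u)\le\lambda^2d(\lambda u).\tag{3}$$

In all our lower bounds, the hypotheses provide a unit vector $v_0$ with $\|D^{\mathsf T}v_0\|_1\le\sqrt s/2$. Then

$$v_0/2+K/8\subset\Sigma,\tag{4}$$

since each $f$ on the left has $3/8\le\|f\|\le5/8$ and $\|D^{\mathsf T}f\|_1\le3\sqrt s/8$. By shifting and rescaling the thresholds, a scheme with error $\epsilon$ on $\Sigma$ gives one with error $8\epsilon$ on $K$. It therefore suffices to prove lower bounds on $K$.

**Lemma 1.** *For every tight frame and all $a,u>0$,*

$$w\big(\{z:\|D^{\mathsf T}z\|_1\le a,\ \|z\|\le u\}\big)^2\le Ca^2\log(1+nu^2/a^2).$$

*For an orthonormal basis, $s\ge1$ and $u\le1$, we also have $\omega(u)^2\ge cs\log(1+nu^2/s)$.*

*Proof.* If $nu^2\le a^2$, use $w(u\mathbb B)^2\le nu^2$. Otherwise let $D_j$ be the columns of $D$. For $z$ in the set and $\lambda\ge0$,

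$$\langle g,z\rangle=\langle D^{\mathsf T}g,D^{\mathsf T}z\rangle\le\lambda a+u\Big(\sum_j(|\langle g,D_j\rangle|-\lambda)_+^2\Big)^{1/2}.$$

Since $\|D_j\|\le1$, the $j$th summand has mean at most $\|D_j\|^2e^{-\lambda^2/2}$. Also $\sum_j\|D_j\|^2=n$. Taking $\lambda^2=2\log(nu^2/a^2)$ bounds the width by $(\lambda+1)a$.

For the lower bound, if $nu^2\le s$ then $K_u=u\mathbb B$. Otherwise $K_u/u$ contains all unit vectors that are $k$-sparse in the basis, where $k=\lfloor s/u^2\rfloor$. These have squared width at least $ck\log(2n/k)$ by [18, Lemma 2.3]. ∎

### B. Analysis of Algorithm 1

**Lemma 2.** *Let $0<\epsilon\le R$ and $\eta=\epsilon/100$. Let $U\subset2R\mathbb B$ be compact, and suppose*

$$\kappa\ge\max\big\{1,\ \log\mathcal N(U,\eta),\ w((U-U)\cap\eta\mathbb B)^2/\eta^2\big\}.$$

*Take $q\ge C_0\kappa R/\epsilon$ Gaussian rows $a_i$ and independent $\tau_i\sim N(0,R^2)$. With probability at least $1-e^{-2\kappa}$, for all $p,p'\in U$ with $\|p-p'\|\ge\epsilon$, some $i$ satisfies $\langle a_i,p\rangle>\tau_i>\langle a_i,p'\rangle$.*

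*Proof.* Fix two points $x,x'$ of a minimal $\eta$-net with $\|x-x'\|\ge\epsilon/2$. Let $P$ be the projection onto their span. Call $i$ *good* if

$$\|Pa_i\|\le2\quad\text{and}\quad\langle a_i,x\rangle-\epsilon/8\ge\tau_i\ge\langle a_i,x'\rangle+\epsilon/8 .$$

With probability at least $c$, both $\|Pa_i\|\le2$ and $\langle a_i,x-x'\rangle\ge\epsilon/2$ hold. The permitted values of $\tau_i$ then form an interval of length at least $\epsilon/4$ in $[-4R,4R]$. So each index is good with probability at least $c\epsilon/R$.

Let $k=\lceil10\kappa\rceil$. For large $C_0$, Chernoff's bound gives $k$ good indices except with probability $e^{-k/2}$. Let $I$ consist of the first $k$. This set depends only on $(AP,\tau)$, which is independent of $A(\mathrm{Id}-P)$.

Put $H=(U-U)\cap\eta\mathbb B$. By (2) and concentration, except with probability $e^{-k/2}$, every $h\in H$ satisfies

$$\|A_Ih\|\le\|A_IPh\|+\|A_I(\mathrm{Id}-P)h\|\le2\eta\sqrt k+w(H)+2\eta\sqrt k\le5\eta\sqrt k .$$

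Over all pairs of net points, the failure probability is at most $2e^{2\kappa-5\kappa}\le e^{-2\kappa}$.

Now approximate $p,p'$ by net points $x,x'$. If no $i\in I$ has the required property, then $|\langle a_i,p-x\rangle|+|\langle a_i,p'-x'\rangle|\ge\epsilon/8$ for all $i\in I$. This gives $\epsilon\sqrt k/8\le10\eta\sqrt k$, which is false. ∎

**Lemma 3.** *Suppose that, for every $t$,*

$$\rho_t\ge2,\qquad\kappa_t\ge\max\Big\{1,\int_{\epsilon_t}^{\epsilon_{t-1}}d(u)\frac{du}u\Big\},\qquad q_t\ge C\rho_t\kappa_t .$$

*There are events $\mathcal G_t$, depending only on $(A^{(t)},\tau^{(t)})$, with $\mathbb P(\mathcal G_t)\ge1-e^{-2\kappa_t}$. On their intersection, $\|f_T-f\|\le\epsilon_T$ for all $f\in K$.*

*Proof.* Take $R=\epsilon_{t-1}$, $\epsilon=\epsilon_t$ and $U=2K_R$. For $x\in U$, the set $U\cap(x+u\mathbb B)$ lies in $x+4K_u$. By Sudakov's inequality it has a $u/2$-net of log-cardinality at most $Cd(u)$. Start from the net $\{0\}$ at scale $2R$ and halve the scale repeatedly. With (3), this gives

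$$\log\mathcal N(U,\eta)\le C\sum_{j\ge0:\ 2^{1-j}R>\eta}d(2^{1-j}R)\le C\kappa_t .$$

Moreover $(U-U)\cap\eta\mathbb B\subset4K_\eta$ and $d(\eta)\le C\kappa_t$. So Lemma 2 applies with $\kappa=C\kappa_t$. Let $\mathcal G_t$ be its conclusion.

Since $f$ is feasible in every program, all estimates lie in $K$. Assume inductively that $\|f-f_{t-1}\|\le R$, and suppose $\|f-f_t\|>\epsilon$. Take $z\in[f,f_t]$ at distance $\epsilon$ from $f$. By convexity, $z$ lies in $K$ and satisfies the constraints of stage $t$. Both $f-f_{t-1}$ and $z-f_{t-1}$ lie in $U$. Thus $\mathcal G_t$ gives a row with $\langle a_i,f\rangle>\varphi_i>\langle a_i,z\rangle$, a contradiction. ∎

### C. An Adversary for All Schemes

The first lemma says that a small change of the signal can approximately produce any change of the measurements with small Euclidean norm.

**Lemma 4.** *Let $u,W,\nu>0$ and $k=W^2/\nu^2$. Suppose*

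$$\omega(u)\ge C_1\big(W+u\sqrt{k\log(1+m/k)}\big).$$

*With probability at least $1-1/(100m)$, for every $\xi\in\mathbb R^m$ with $\|\xi\|\le W$ there is $h\in K_u$ with $\|Ah-\xi\|_\infty\le\nu$.*

*Proof.* Put $F(v)=\max_{h\in K_u}\langle v,Ah\rangle\ge0$. Comparing support functions, we must show that $F(v)+\nu\|v\|_1\ge W$ for all unit $v$. This is automatic outside $V=\{v:\|v\|=1,\ \|v\|_1\le\sqrt k\}$. That set is empty if $k<1$, so assume $k\ge1$.

Lemma 1, for the identity in $\mathbb R^m$, gives $w(V)^2\le Ck\log(1+m/k)$. For large $C_1$, (2) yields $\mathbb E\min_VF\ge3\omega(u)/4$. The minimum is a $u$-Lipschitz function of $A$. It is therefore at least $\omega(u)/2\ge W$, except with probability

$$e^{-\omega(u)^2/(32u^2)}\le(1+m)^{-C_1^2/32}\le1/(100m).$$

Here we used $k\log(1+m/k)\ge\log(1+m)$. ∎

**Lemma 5.** *Assume that $v_0$ exists as in (4). Let $1\ge\epsilon_0\ge\dots\ge\epsilon_T>0$, and put $\ell_t=\log(e\rho_t)$ and $u_t=\epsilon_t\ell_t^{-3/2}$. Suppose*

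$$m\le c_1\frac{\epsilon_{t-1}}{\epsilon_t^3}\,\omega(u_t)^2\qquad(1\le t\le T).\tag{5}$$

*Then $E_T(A)\ge\epsilon_T/32$ with probability at least $0.9$.*

*Proof.* A run has at most $m$ nonempty stages, and the scales are nonincreasing. We may therefore assume $T\le m$.

*Step 1: two properties of $A$.* Put $g=Av_0$ and $\psi(x)=x\log^2(e^2/x)$. On $(0,1]$, $\psi$ increases and $\psi(x)/x$ decreases. With $Z_i=1/\psi(\min\{1,|g_i|\})$, it follows that

$$\min\{1,x/|g_i|\}\le\psi(x)Z_i\qquad(0<x\le1).$$

Also $\mathbb EZ_i\le1/4+\int_0^1dx/\psi(x)=3/4$. By Markov's inequality, $\sum_i(g_i^2+Z_i)\le40m$ with probability at least $0.95$. Define

$$\nu_t=\epsilon_t/\ell_t,\qquad b_{ti}=\epsilon_t|g_i|+2\nu_t,\qquad W_t=100\,\epsilon_t\sqrt{m/\rho_t}.$$

On the event just described, every $t$ satisfies

$$\sum_{i=1}^m b_{ti}^2\min\Big\{1,\frac{2b_{ti}}{\epsilon_{t-1}|g_i|}\Big\}\le W_t^2.\tag{6}$$

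Indeed, if $\epsilon_t|g_i|\ge\nu_t$, the $i$th term is at most $54\epsilon_t^2g_i^2/\rho_t$. Otherwise $b_{ti}\le3\nu_t$. Since $\log(e^2\rho_t\ell_t)\le2\ell_t$, the term is then at most

$$54\nu_t^2\,\psi\big(1/(\rho_t\ell_t)\big)Z_i\le216\,\epsilon_t^2Z_i/\rho_t .$$

Next we apply Lemma 4 to $(u_t,W_t,\nu_t)$. Here $k\ge m/\rho_t$, so $\log(1+m/k)\le\ell_t$ and $u_t\sqrt{k\log(1+m/k)}\le W_t$. The hypothesis of that lemma thus follows from (5) with $c_1=(200C_1)^{-2}$.

With probability at least $0.94$, both (6) and the conclusion of Lemma 4 hold for every $t$. Fix such an $A$, and then fix any scheme.

*Step 2: a segment survives each stage.* Let $\lambda_t=2^{t-T-2}$. We construct segments

$$\Gamma_t=\{x_t+\theta v_0:\ |\theta|\le\lambda_t\epsilon_t\}$$

such that all points of $\Gamma_t$ produce the same bits in the first $t$ stages. Start with $x_0=0$.

Suppose $\Gamma_{t-1}$ is given. The rows and thresholds used in stages $1,\dots,t$ are the same for all its points. Call this set of rows $I$. Choose $x$ uniformly on $\Gamma_{t-1}$. For $i\in I$, put $p_i=\langle a_i,x\rangle-\varphi_i$ and $y_i=\operatorname{sign}(p_i)$. Define

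$$\xi_i=\begin{cases}y_ib_{ti}&\text{if }i\in I\text{ and }|p_i|<\lambda_tb_{ti},\\0&\text{otherwise.}\end{cases}$$

Each $p_i$ is uniform on an interval of length $\lambda_t\epsilon_{t-1}|g_i|$. So (6) gives $\mathbb E_x\|\xi\|^2\le W_t^2$. Fix an $x$ with $\|\xi\|\le W_t$. Choose $h\in K$ with $\|Ah-\xi\|_\infty\le\nu_t$, and set $x_t=x+\lambda_th$.

By construction, $y_i(p_i+\lambda_t\xi_i)\ge\lambda_tb_{ti}$ for all $i\in I$. Hence every $z\in\Gamma_t$ satisfies

$$y_i(\langle a_i,z\rangle-\varphi_i)\ge\lambda_t(b_{ti}-\nu_t-\epsilon_t|g_i|)=\lambda_t\nu_t>0\qquad(i\in I).$$

The set $I$ includes the rows of all earlier stages. Proceeding stage by stage, $z$ therefore receives the same thresholds and produces the same bits as $x$ through stage $t$.

*Step 3: the final segment lies in $K$.* We have $x_t-x_{t-1}\in(\lambda_{t-1}+\lambda_t)K$. Therefore $\Gamma_T\subset(2\sum_{t=0}^T\lambda_t)K\subset K$. Its endpoints are $\epsilon_T/2$ apart and give the same output. The error on $K$ is thus at least $\epsilon_T/4$, and (4) finishes the proof. ∎

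### D. Proof of Theorem 1

Write $\alpha_t=(1-3^{-t})/2$ for $t\ge0$. We use $3\alpha_t=1+\alpha_{t-1}$ and $\alpha_t-\alpha_{t-1}=3^{-t}$, as well as $\delta\ge s/m$.

**Part (a).** For a large absolute constant $\beta$, put $\tilde\epsilon_t=\beta4^{T-t}\delta^{\alpha_t}$. If $\tilde\epsilon_T>1/2$, run no stages and output $0$. Otherwise $\delta=sL/m$. Let $t_0\ge1$ be the first index with $\tilde\epsilon_{t_0}\le1/2$. Run only the stages $t_0,\dots,T$, with $\epsilon_t=\tilde\epsilon_t$ and initial scale $\epsilon_{t_0-1}=1<2\tilde\epsilon_{t_0-1}$. Then

$$\rho_t\ge2,\qquad\frac{\epsilon_{t-1}}{\epsilon_t^3}\le\frac8{\beta^216^{T-t}\delta}.$$

By Lemma 1, we may take $\kappa_t=Cs\epsilon_t^{-2}\log(e+n\epsilon_t^2/s)$ in Lemma 3. We have

$$\frac{n\epsilon_t^2}s=\beta^216^{T-t}\,\frac nm\,L\,\delta^{-3^{-t}}.$$

Using $\delta\ge s/m$, we get $\log(e+n\epsilon_t^2/s)\le C3^{T-t}L\log\beta$. Consequently,

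$$q_t=\lceil C\rho_t\kappa_t\rceil\le Cm\,\frac{\log\beta}{\beta^2}\Big(\frac3{16}\Big)^{T-t}.$$

For large $\beta$, these sizes sum to at most $m$. Finally, $\kappa_t\ge s\log(e+n/s)$ and $\kappa_t\ge4^{t-t_0+1}$. Hence $\sum_te^{-2\kappa_t}\le(e+n/s)^{-s}$, and Lemma 3 gives error at most $\beta\delta^{\alpha_T}$.

**Part (b).** The definition of $L$ gives

$$(n/s)(s/m)^{2\alpha_T}=e^{L-1}.\tag{7}$$

Take $\epsilon_t=b\delta^{\alpha_t}$, with $b\le1$ to be chosen. Then

$$\rho_t=\delta^{-3^{-t}}\ge\rho_T,\qquad\epsilon_t^2=b^2\delta\rho_t,\qquad\epsilon_{t-1}/\epsilon_t^3=1/(b^2\delta).$$

We have $\ell_t^3\le C\sqrt{\rho_t}$ and $n\delta/s\ge1$. By (7), also $n\delta\rho_T/s\ge e^{L-1}$. Thus

$$nu_t^2/s\ge cb^2(n\delta/s)\sqrt{\rho_T}\ge cb^2e^{(L-1)/2}.$$

If $L$ exceeds a constant $L_0(b)$, the right side is at least $e^{L/4}$. Lemma 1 then gives $\omega(u_t)^2\ge c'sL\ge c'm\delta$, with $c'$ independent of $b$. Choose $b^2=\min\{1,c_1c'\}$. Now (5) holds, and Lemma 5 proves the claim.

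If $L\le L_0(b)$, then (7) gives $\delta^{2\alpha_T}\le Le^{L-1}s/n\le Cs/n$. The set $K$ contains $\sqrt{s/n}\,\mathbb B$, and a scheme has at most $2^m\le2^n$ outputs. Comparing volumes, its error on $K$ is at least $\frac12\sqrt{s/n}$. The claim follows again.

**Part (c).** Take $D=\mathrm{Id}$, work on $K$, and condition on the scheme's random seed. Put $\theta=s/m$, $\beta=1000$ and $\lambda=\Lambda\sqrt{\log m}$. For $0\le t\le T$, let

$$k_t=\lceil\beta^{t+1}m\theta^{3^{-t}}\rceil,\qquad\epsilon_t=b\lambda^{-t}\theta^{\alpha_t}.$$

Here $b$ is small and $\Lambda$ is large, both depending only on $T$. Then $k_t\ge\beta^{t+1}$ and $\epsilon_t^2k_t\le2b^2\beta^{t+1}s$. For $t\ge1$, we also have $k_t\ge\beta k_{t-1}/2$ and $m\lambda/\rho_t\le k_t/\beta$.

Since $n\ge C_Tm$, we can choose disjoint coordinate blocks of sizes $k_t$. Let $h_t$ be supported on block $t$, with independent $N(0,\epsilon_t^2/k_t)$ entries. Set $f=\sum_{t=0}^Th_t$ and $h_{<t}=\sum_{j<t}h_j$. By Gaussian tail bounds, with probability at least $0.9$,

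$$\|h_t\|\le2\epsilon_t\quad\text{and}\quad|\langle a_i,f-h_{<t}\rangle|<\lambda\epsilon_t\qquad\text{for all }i,t.\tag{8}$$

For small $b$, (8) implies $f\in K$.

Call a used row *$t$-close* if $|\langle a_i,h_{<t}\rangle-\varphi_i|\le\lambda\epsilon_t$. Let $\mathcal L_t$ be the set of bit strings for the first $t$ stages in which at most $k_t/8$ rows are $t$-close, and every other bit equals $\operatorname{sign}(\langle a_i,h_{<t}\rangle-\varphi_i)$. The list $\mathcal L_0$ contains only the empty string. Each $\mathcal L_t$ depends only on $(A,h_{<t})$. Its strings can branch only at close rows, so $|\mathcal L_t|\le2^{k_t/8}$.

Each string in $\mathcal L_{t-1}$ determines the rows and thresholds of the first $t$ stages. Write $k=k_{t-1}$ and $j=\lfloor k/2\rfloor$. For a set $I$ of $j$ rows, let $G_I$ be their Gram matrix on coordinate block $t-1$. Condition on $(A,h_{<t-1})$. Bounding the density of $A_Ih_{t-1}$ shows that, for any fixed thresholds, all rows in $I$ are $t$-close with probability at most

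$$(\lambda/\rho_t)^j\,k^{j/2}(\det G_I)^{-1/2}.$$

By Gram–Schmidt, $\det G_I$ is a product of independent chi-square variables with $k,k-1,\dots,k-j+1$ degrees of freedom. Since $\mathbb E[1/\chi^2_l]=1/(l-2)$, we get $\mathbb E(\det G_I)^{-1/2}\le(4/k)^{j/2}$.

If more than $k_t/8$ rows are close, they contain at least $(k_t/(8j))^j$ such sets $I$. By Markov's inequality, the probability that this happens for some string in $\mathcal L_{t-1}$ is at most

$$2^{k/8}\Big(\frac{em}j\Big)^j\Big(\frac{8j}{k_t}\Big)^j\Big(\frac{2\lambda}{\rho_t}\Big)^j\le\Big(\frac{32e}\beta\Big)^j .$$

These probabilities sum to less than $0.1$. By (8) and induction on $t$, with probability at least $0.8$ we have $f\in K$ and the observed string lies in $\mathcal L_T$.

Given $(A,h_{<T})$, this list yields at most $2^{k_T/8}$ outputs. Multiplying the maximal density of $h_T$ by the volume of a ball shows that each is within $\epsilon_T/10$ of $f$ with probability at most $(\sqrt e/10)^{k_T}$. So with probability at least $0.7$, we have $f\in K$ and $\|\hat f-f\|>\epsilon_T/10$. Averaging over the seed and applying Fubini's theorem gives a fixed $f\in K$ for which this happens with probability at least $0.7$. Now use (4). ∎

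### E. Proof of Theorem 2

**Upper bounds.** Take scales and block sizes as in Lemma 3. Each $\mathcal G_t$ has probability at least $1/2$ and does not involve $f$. A scheme may therefore try successive blocks and dithers until $\mathcal G_t$ holds, before measuring anything. (We do not claim that this check is efficient, and Theorems 1 and 3 do not use it.) The expected number of rows consumed is at most $2\sum_tq_t$.

Since $v_0\in K$, we have $d(u)\ge2/\pi$ for $u\le1$. Markov's inequality now gives

$$M_T(\epsilon)\le C\sum_t\rho_t\int_{\epsilon_t}^{\epsilon_{t-1}}d(u)\frac{du}u\tag{9}$$

for every sequence of at most $T$ steps that starts at $1$, has $\rho_t\ge2$, and ends at or below $\epsilon$.

For (b), take $\epsilon_t=2^{-t}$ for $t\le\lceil\log_2(1/\epsilon)\rceil$ and use (3).

For (a), take a sequence that attains $\Psi_T(\epsilon)$ within a factor of two. Round its terms down to powers of $1/2$ and delete repetitions. By (3), each remaining step has $\rho_td(\epsilon_t)\le16\Psi_T(\epsilon)$. The sum in (9) is then at most $16\Psi_T(\epsilon)\sum_t\log\rho_t\le16\Psi_T(\epsilon)\log(2/\epsilon)$.

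**Lower bound in (a).** Put $\epsilon'=32\epsilon$ and $\mu=\Psi_T(\epsilon')/2$. The function $d(x)/x$ decreases continuously and strictly from $\infty$ to $0$ on $(0,\infty)$. Starting from $\epsilon_0=1$, let $\zeta_t$ solve $\epsilon_{t-1}d(\zeta_t)/\zeta_t=\mu$, and set $\epsilon_t=\min\{\epsilon_{t-1},\zeta_t\}$. Then $\rho_td(\epsilon_t)\ge\mu$ for every $t$.

We claim that $\epsilon_T>\epsilon'$. Otherwise let $t$ be the first index with $\epsilon_t\le\epsilon'$. Once a value repeats, the sequence stays constant, so $\epsilon_j=\zeta_j$ for $1\le j\le t$. The sequence $\epsilon_0,\dots,\epsilon_{t-1},\epsilon',\dots,\epsilon'$ then shows that $\Psi_T(\epsilon')\le\mu$, a contradiction.

It follows that $\ell_t\le\log(1/\epsilon)$. By (3), $\omega(u_t)^2\ge\omega(\epsilon_t)^2/\ell_t^3$. So (5) holds whenever $m\le c_1\mu/\log^3(1/\epsilon)$, and Lemma 5 then gives $E_T(A)>\epsilon$ with probability at least $0.9$. Finally, changing only the last scale and using (3) gives $\Psi_T(\epsilon)\le32^3\Psi_T(\epsilon')$.

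**Lower bound in (b).** Let $m=M_T(\epsilon)$. Lemma 5 with the constant sequence $\epsilon_t=64\epsilon$ shows that $m>c_1d(64\epsilon)$. Hence $d(\epsilon)\le Cm$.

Put $R_j=32^{-j}$, and let $J\ge0$ be the largest index with $R_J>100\epsilon$. Let $Q_j$ be a maximal $(R_j/2)$-separated subset of $K_{R_j}$. Then $K_{R_j}\subset Q_j+2K_{R_j/4}$. Taking widths and using (3), we obtain

$$\sqrt{d(R_j)}\le\sqrt{2\log|Q_j|}+\tfrac12\sqrt{d(R_{j+1})}.$$

Thus $d(R_j)\le4\log|Q_j|+d(R_{j+1})/2$. Summing, and using $R_{J+1}>\epsilon$, gives

$$\sum_{j=0}^Jd(R_j)\le8\sum_{j=0}^J\log|Q_j|+d(\epsilon).\tag{10}$$

The points $\sum_{j=0}^J2^{j-J-1}z_j$, with $z_j\in Q_j$, all lie in $K$. If two choices first differ at index $j$, the resulting points are at distance at least

$$2^{j-J-1}R_j\Big(\frac12-2\sum_{l\ge1}16^{-l}\Big)\ge\frac{R_J}6>16\epsilon .$$

For some $A$ we have $E_T(A)\le\epsilon$. By (4), some scheme then assigns distinct bit strings to all these points, so $\sum_j\log|Q_j|\le m\log2$. The right side of (10) is therefore at most $Cm$. Since $R_J\le3200\epsilon$, (3) shows that its left side is at least $c\int_\epsilon^1d(u)\,du/u$. ∎

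### F. Proof of Theorem 3

At stage $t$, put $R=2\epsilon_t$ and

$$U_t=\{p:\ \|p\|\le3\epsilon_t,\ \|D^{\mathsf T}p\|_1\le10\sqrt k\,\epsilon_t\}.$$

Lemma 1 gives $w(U_t)^2\le C\epsilon_t^2k\log(1+n/k)$. By Sudakov's inequality, Lemma 2 applies with $\epsilon=\epsilon_t$ and $\kappa=q/(2C_0)$. Its conclusion holds at all stages with probability at least $1-Te^{-cq}$.

Write $\sigma=\sigma_k(f)$. Suppose $\|D^{\mathsf T}z\|_1\le\|D^{\mathsf T}f\|_1$. Splitting the coordinates into the $k$ largest entries of $D^{\mathsf T}f$ and the rest gives the usual cone inequality

$$\|D^{\mathsf T}(z-f)\|_1\le2\sqrt k\,\|z-f\|+2\sigma.\tag{11}$$

It applies to every estimate and to every point between an estimate and $f$.

Let $t\ge1$ satisfy $\epsilon_t\ge\sigma/\sqrt k$, and assume $\|f-f_{t-1}\|\le2\epsilon_t$. Suppose some $f_j$ with $j\ge t$ is farther than $\epsilon_t$ from $f$. Take $z\in[f,f_j]$ at distance $\epsilon_t$ from $f$. By (11), both $f-f_{t-1}$ and $z-f_{t-1}$ lie in $U_t$. Yet $z$ satisfies the constraints of stage $t$, which contradicts Lemma 2.

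By induction, $\|f_T-f\|\le2^{-t}$ for every $1\le t\le T$ with $2^{-t}\ge\sigma/\sqrt k$. Taking the largest such $t$ proves the bound. If there is none, then $\|f_T-f\|\le2\le4\sigma/\sqrt k$. ∎

## References

[1] H. Beheshti, S. Daei and F. Haddadi, "Adaptive recovery of dictionary-sparse signals using binary measurements," arXiv:1805.07784.

[2] P. Boufounos and R. Baraniuk, "1-bit compressive sensing," *Proc. CISS*, 2008.

[3] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, "One-bit compressive sensing of dictionary-sparse signals," arXiv:1606.07531.

[4] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," arXiv:1407.8246.

[5] Y. Plan and R. Vershynin, "One-bit compressed sensing by linear programming," arXiv:1109.4299.

[6] H. C. Jung, J. Maly, L. Palzer and A. Stollenwerk, "Quantized compressed sensing by rectified linear units," *IEEE Trans. Inf. Theory*, 2021.

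[7] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[8] J. Chen, A. Mazumdar and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750.

[9] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120.

[10] R. Saab, R. Wang and Ö. Yılmaz, "Quantization of compressive samples with stable and robust recovery," *Appl. Comput. Harmon. Anal.*, 2018.

[11] S. Oymak and B. Recht, "Near-optimal bounds for binary embeddings of arbitrary sets," preprint, 2015.

[12] S. Dirksen and S. Mendelson, "Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing," arXiv:1805.09409.

[13] S. Dirksen, S. Mendelson and A. Stollenwerk, "Sharp estimates on random hyperplane tessellations," arXiv:2201.05204.

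[14] R. DeVore, G. Petrova and P. Wojtaszczyk, "Instance-optimality in probability with an $\ell_1$-minimization decoder," *Appl. Comput. Harmon. Anal.*, 2009.

[15] A. Garnaev and E. Gluskin, "On widths of the Euclidean ball," *Soviet Math. Dokl.*, 1984.

[16] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," arXiv:1202.1212.
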